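# Distributionally Robust Principal Agent Problems and the Limits of Simple Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang (2023) shows that affine contracts are optimal for a worst-case principal when production is convex and one technology type is a bottleneck. We determine how much of this conclusion survives under a general ambiguity set of type distributions. Let every type's maximal surplus lie in $[1,H]$. Suppose first that output is deterministic, production is convex, and efficiency and productivity rank the types alike. For every ambiguity set, we identify the exact worst-case factor by which affine contracts fall short of the optimal contract. The factor is $1$ for a worst-case principal and at most $1+\ln H$ for a Bayesian one, but it can be far larger in between. For divergence balls of fixed nontrivial radius around a nonatomic prior, it is asymptotic to $2\ln H$ for $\chi^2$ and to $\frac12\ln^2H$ for Kullback–Leibler. It has order $H^{1/3}$ for Hellinger and $(H/\ln H)^{1/e}$ for reverse Kullback–Leibler. Debt contracts guarantee the same factor over all deterministic instances. For divergence balls, no family with a bounded number of affine pieces improves on that guarantee. Finally, if the ranking is dropped and expected outputs are at most $L$, the factor for affine contracts is $L^{1/(N-1)+o(1)}$ for fixed $H$, where $N\in\{2,3,\dots,\infty\}$ is a covering number of the ambiguity set.

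## 1 Introduction

A principal (she) commits to one contract $w$, which pays a risk-neutral agent (he) an amount $w(y)\ge0$ for output $y$. The agent has a private type $t\in T$. His technology $\mathcal A_t$ is a set of actions $(F,c)$, each with an output distribution $F$ and a cost $c$. The principal knows only that the distribution of $t$ belongs to an ambiguity set $\mathcal G$. Following Zhang (2023), the two decision problems are

$$\text{Principal's Problem:}\qquad z(\mathcal W)=\sup_{w\in\mathcal W}\ \inf_{G\in\mathcal G}\ \mathbb E_{t\sim G}[\pi_t(w)],$$

$$\text{Agent's Problem:}\qquad \max_{(F,c)\in\mathcal A_t}\ \mathbb E_{y\sim F}[w(y)]-c .$$

Here $\mathcal W$ is a contract family, and $\pi_t(w)$ is the expectation of $y-w(y)$ under the action that type $t$ chooses.

**The Question.** Zhang proves that affine contracts are optimal under convex production and two further hypotheses. The set $\mathcal G$ must contain every point mass, and some *bottleneck* type must be both least efficient and least productive. Zhang also explains why the argument does not extend to other ambiguity sets. We relax the two hypotheses in turn and find the best guarantee that remains.

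**Ambiguity Does Not Interpolate.** One might expect the guarantee to lie between its worst-case and Bayesian values. Consider, however, three types with maximal surpluses $1$, $M$ and $M^2$, and two priors. The first prior is concentrated on the middle type. The second gives probability $1/M$ to the top type and the rest to the bottom type. Expected surplus is at least $M$ under both priors, yet no fixed fee earns more than $1$ under both. Section 2 turns this into a convex instance with a bottleneck type in which affine contracts lose a factor arbitrarily close to $M$.

### 1.1 Relationship to the Literature

The closest work is Zhang (2023), from which we take the model and the bottleneck condition. Our proofs do not depend on its results. Carroll (2015), Dütting, Roughgarden and Talgam-Cohen (2019), Yu and Kong (2020), and Zuo (2026) prove exact optimality of linear or affine contracts under particular forms of ambiguity about actions or output distributions.

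Approximation bounds are known for a single type or a single prior. Dütting et al. (2019) treat a single type. Guruganesh, Schneider and Wang (2021) obtain a factor $\Theta(n\log|T|)$ for equally likely types that share $n$ action costs. Castiglioni, Marchesi and Gatti (2021) show that the factor can be linear in the number of types, and Alon, Dütting, Li and Talgam-Cohen (2023) give conditions on the prior under which it is small. We borrow the device of a geometric grid of slopes from this literature. To our knowledge, the dependence of the factor on an ambiguity set has not been determined before.

Our analysis passes through posted pricing. The Bayesian ratio $1+\ln H$ between surplus and revenue is classical, as is the equal-revenue distribution that attains it. Elmachtoub, Gupta and Hamilton (2021) give refinements. Carrasco et al. (2018) study robust selling under moment conditions, and Proposition 2.4 uses the familiar two-point calculation for a known mean. Li, Lu and Ye (2019) bound the additive gap between deterministic and randomized prices in an earth mover's ball. We need multiplicative bounds for divergence balls, the ambiguity sets studied by Ben-Tal et al. (2013). The role of debt under limited liability goes back to Innes (1990).

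### 1.2 Contributions

1. **An Exact Factor for Every Ambiguity Set.** One constant $\kappa(\mathcal G,H)$ is the worst-case loss of affine contracts on ordered convex instances, and of debt contracts on deterministic instances (Theorem 2.2). The lower bounds are against the optimal contract, so a better benchmark cannot remove them.
2. **A Limit on Piecewise Contracts.** For divergence balls and deterministic output, no bounded number of affine pieces gives a better worst-case factor than debt (Theorem 2.2).
3. **Sharp Rates.** We determine the growth of $\kappa$ in $H$ for every power divergence at a fixed nontrivial radius (Theorem 3.5).
4. **The Cost of Dropping the Bottleneck.** For arbitrary technologies and fixed $H$, we find the exponent with which the loss of affine contracts grows in the output bound. Whatever the ambiguity set, it is one of $1,\frac12,\frac13,\dots$ or $0$ (Theorem 3.7).

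## 2 An Exact Bound on the Loss of Simple Contracts under General Ambiguity

**Assumption 1 (Technologies).** Outputs and costs are nonnegative. Each $\mathcal A_t$ contains an action with zero output and zero cost, and its set of pairs $(\mathbb E_F[y],c)$ is compact.

**Assumption 2 (Surplus Range).** The maximal surplus $s_t=\max_{(F,c)\in\mathcal A_t}(\mathbb E_F[y]-c)$ is measurable in $t$ and lies in $[1,H]$.

**Assumption 3 (Admissible Contracts).** The agent breaks ties in the principal's favor. The general family $\mathcal W_0$ consists of the nonnegative contracts for which such a best response exists for every type and $\pi_t(w)$ is measurable in $t$. It includes the affine contracts and, when output is deterministic, the debt contracts:

$$\mathcal W_{\rm aff}=\{\theta_0+(1-v)y:\ \theta_0\ge0,\ v\in[0,1]\},\qquad \mathcal W_{\rm debt}=\{(y-p)^+:\ p>0\}.$$

The offset $\theta_0$ does not affect incentives, so we set it to zero and call $v$ the principal's *share*. We also write $\mathcal W_k$ for the contracts in $\mathcal W_0$ such that $[0,\infty)$ splits into at most $k$ intervals, on each of which $y-w(y)$ is monotone. This family contains debt and all admissible contracts with $k$ affine pieces.

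The *loss* of a family $\mathcal W$ is $z(\mathcal W_0)/z(\mathcal W)$, the reciprocal of Zhang's optimality ratio. Write $\rho(X)=\inf_{G\in\mathcal G}\mathbb E_G[X]$, and $\rho(E)=\rho(\mathbf 1_E)$ for an event $E$. The agent can always secure a nonnegative payoff, so $\pi_t(w)\le s_t$ and

$$z(\mathcal W_0)\le\rho(s).\tag{1}$$

**Definition 2.1.** An instance is *deterministic* if every action has a certain output.

A deterministic instance is *convex* if type $t$ produces $g_t(c)$ at cost $c\in[0,\bar c_t]$, where $g_t$ is continuous and convex, $g_t(0)=0$, and $g_t(c)-c$ is nondecreasing. The type's *capacity* is $Y_t=g_t(\bar c_t)$ and his *margin* is $v_t=s_t/Y_t$.

A convex instance is *ordered* if $(v_t-v_{t'})(Y_t-Y_{t'})\ge0$ for all $t,t'$.

Zhang's measure of efficiency is $Y_t/\bar c_t=1/(1-v_t)$. An instance is therefore ordered exactly when every finite set of types contains a bottleneck.

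In a convex instance, the agent's payoff $(1-v)g_t(c)-c$ is convex in $c$. He produces at capacity if $v\le v_t$ and produces nothing otherwise. Share $v$ thus earns

$$\pi_t(v)=vY_t\,\mathbf 1\{v\le v_t\}.\tag{2}$$

### 2.1 General Results

Define

$$R(s)=\sup_{p>0}\ p\,\rho(\{s\ge p\}),\qquad \kappa(\mathcal G,H)=\sup_{s:\,T\to[1,H]}\frac{\rho(s)}{R(s)} ,$$

where $s$ ranges over measurable functions. Taking $p=1$ shows that $R(s)\ge1$. Rounding $s$ down to powers of $1+\varepsilon$ lowers $\rho(s)$ by at most that factor and does not raise $R(s)$. The supremum defining $\kappa$ may therefore be restricted to finite-valued $s$.

A *divergence ball* has $T=[0,1]$ with the uniform nominal prior $P$, and

$$\mathcal G=\{\xi\,dP:\ \xi\ge0,\ \mathbb E\,\xi=1,\ \mathbb E f(\xi)\le r\}.$$

Here $f$ is convex, lower semicontinuous and finite on $(0,\infty)$, with $f(1)=0$. Unsubscripted expectations are under $P$. Since technologies may be assigned to types arbitrarily, this setup represents every finitely supported nominal distribution of technologies.

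By Jensen's inequality, averaging $\xi$ over the cells of a finite partition keeps it in the ball. For finite-valued $s$, it follows that $\rho(s)$ and $R(s)$ depend only on the law of $s$ under $P$.

**Theorem 2.2.** *Fix a nonempty ambiguity set $\mathcal G$ and $H\ge1$. Each of the following suprema equals $\kappa(\mathcal G,H)$:*

*(a) the supremum of the loss of $\mathcal W_{\rm aff}$ over ordered instances;*

*(b) the supremum of the loss of $\mathcal W_{\rm debt}$ over deterministic instances;*

*(c) if $\mathcal G$ is a divergence ball and $k\ge1$, the supremum of the loss of $\mathcal W_k$ over deterministic instances.*

*Each supremum is approached by convex instances with finitely many distinct technologies.*

*Proof.* The upper bounds follow from (1) and Claim 1 of Lemma 2.3. The lower bounds follow from Claims 2 and 3. ∎

**Lemma 2.3.** *The following three claims hold.*

1. *Ordered instances satisfy $z(\mathcal W_{\rm aff})\ge R(s)$. Deterministic instances satisfy $z(\mathcal W_{\rm debt})\ge R(s)$.*
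2. *For finite-valued $s:T\to[1,H]$ and $\varepsilon>0$, some ordered instance has $z(\mathcal W_{\rm aff})=z(\mathcal W_{\rm debt})=R(s)$ and $z(\mathcal W_0)\ge(1-\varepsilon)\rho(s)$.*
3. *For a divergence ball, any $k$, and such $s$ and $\varepsilon$, some convex instance has $z(\mathcal W_k)\le R(s)+\varepsilon$ and $z(\mathcal W_0)=\rho(s)$.*

*Proof.* **Claim 1: Simple contracts earn at least $R(s)$.** Fix $p$ such that $E=\{s\ge p\}$ is nonempty. Under shares and debt the principal's payoff is nonnegative, so it suffices to collect $p$ from every type in $E$.

In an ordered instance, use the share $v=\inf_{t'\in E}v_{t'}$. Let $t,t'\in E$. If $v_{t'}\ge v_t$, then $v_{t'}Y_t\ge s_t\ge p$. Otherwise $Y_{t'}\le Y_t$, and $v_{t'}Y_t\ge s_{t'}\ge p$. Hence $vY_t\ge p$, and (2) applies.

In a deterministic instance, use $w(y)=(y-p)^+$. A type in $E$ can earn at most $s_t-p$. A surplus-maximizing action gives him this amount and leaves $p$ to the principal.

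**A technology for Claims 2 and 3.** For $6\sigma\le d\le Y$, let $\mathcal A(\sigma,Y,d)$ allow every output $y\in[0,Y]$ at cost $y-V(y)$, where

$$V(y)=\sigma\left[\left(1-\frac{Y-y}{d}\right)^+\right]^3 .$$

The function $V$ is convex and twice continuously differentiable, with $V(0)=0$ and $0\le V'\le\frac12$. The production function, which is the inverse of the cost, is therefore convex with slope in $[1,2]$. Its capacity is $Y$ and its maximal surplus is $\sigma$.

Write $h(y)=y-w(y)$ for the principal's payoff at output $y$. The agent's payoff is then $V(y)-h(y)$.

**Claim 2: A general contract can separate ordered types.** Let $\sigma_1<\dots<\sigma_n$ be the values of $s$. Choose $\eta\in(0,1)$ so small that $p_i:=(1-\eta)^3\sigma_i$ satisfies $p_i\ge(1-\varepsilon)\sigma_i$ for all $i$, and $p_i\ge\sigma_{i-1}$ for $i\ge2$. Put

$$d_i=6H\eta^{\,i-n},\qquad Y=d_1,\qquad y_i=Y-\eta d_i .$$

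Give the types with $s_t=\sigma_i$ the technology $\mathcal A(\sigma_i,Y,d_i)$, with surplus function $V_i$. All capacities are equal, so the instance is ordered. Share $v$ earns $p\mathbf 1\{s_t\ge p\}$ with $p=vY$, and so does debt $p$. Both families therefore have value $R(s)$.

Now pay $w(y_i)=y_i-p_i$ for each $i$, and nothing elsewhere. We have $V_i(y_i)=p_i$, so these payments equal production costs and are nonnegative. For $j>i$, we have $d_j\le\eta d_i$ and hence $V_j(y_i)=0$. For $j<i$, we have $V_j(y_i)\le\sigma_j\le p_i$. No action gives any type a positive payoff, and $y_j$ gives type $j$ payoff zero. The principal thus collects at least $p_j\ge(1-\varepsilon)\sigma_j$ from type $j$.

**Claim 3: Finitely many pieces cannot separate interleaved types.** Divide $[0,1]$ into $M$ equal blocks and place a horizontally compressed copy of $s$ on each. The resulting profile $s'$ has the same law as $s$. Let $d=6H$. A type in block $i$ with surplus $\sigma_j$ receives the technology

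$$\mathcal A\big(\sigma_j,\ ((i-1)n+j)d,\ d\big).$$

Consider the contract that, at each capacity, reimburses the cost of the technology with that capacity, and pays nothing elsewhere. A type earns zero at his own capacity. He earns a negative amount at smaller capacities, because his $V$ vanishes there. This contract collects all the surplus, so $z(\mathcal W_0)=\rho(s')=\rho(s)$.

Next take $w\in\mathcal W_k$, and let $\hat h=\min\{H,h^+\}$. The total variation of $\hat h$ is at most $2kH$. Let $p_i$ and $\omega_i$ be the infimum and the oscillation of $\hat h$ on $J_i=((i-1)nd,\ ind]$. Then $\sum_i\omega_i\le2kH$.

Suppose a type $t$ in block $i$ chooses an output $y$ with $h(y)>0$. Participation requires $h(y)\le V(y)\le s'_t$. This forces $y\in J_i$ and $\hat h(y)=h(y)$. Every type in block $i$ therefore satisfies

$$\pi_t(w)\le p_i\mathbf 1\{s'_t\ge p_i\}+\omega_i .$$

For each $i$, choose $\xi_i$ in the ball with $p_i\,\mathbb E[\xi_i\mathbf 1\{s\ge p_i\}]\le R(s)+\varepsilon/2$. Place a compressed copy of $\xi_i$ on block $i$. The divergence of the resulting density is the average of the $M$ divergences, so it lies in the ball. It gives each block probability $1/M$. Consequently

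$$\rho(\pi(w))\le R(s)+\varepsilon/2+2kH/M,$$

and it suffices to take $M\ge4kH/\varepsilon$. ∎

If $\mathcal G$ contains every point mass, then $\rho(s)=\inf_t s_t=R(s)$ and $\kappa=1$. For a single prior $G$, integrating $G(s\ge p)\le R(s)/p$ gives $\kappa\le1+\ln H$. Equality holds for the uniform prior, with $s_t=\min\{H,1/t\}$. The largest possible value is much greater.

**Proposition 2.4.** *Every ambiguity set satisfies $\kappa(\mathcal G,H)\le2\sqrt H-1$. Equality holds when $T=[1,H]$ and $\mathcal G$ consists of all distributions with mean $2\sqrt H-1$.*

*Proof.* Put $R=R(s)\in[1,H]$ and $p=\sqrt{RH}$. Since $s\le p+(H-p)\mathbf 1\{s\ge p\}$,

$$\rho(s)\le p+(H-p)R/p=2\sqrt{RH}-R\le(2\sqrt H-1)R .$$

For equality, let $H>1$, $s_t=t$ and $B=2\sqrt H-1$. A price above $B$ earns nothing against the point mass at $B$. For $1<p\le B$, use distributions supported on $H$ and a point just below $p$. In the limit the price earns $p(B-p)/(H-p)$, which is at most $1$ because $(p-\sqrt H)^2\ge0$. Thus $R(s)=1$ and $\rho(s)=B$. ∎

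## 3 Quantifying the Loss under Different Ambiguity Sets

### 3.1 Divergence Balls

The power divergences of Cressie and Read (1984) are generated by

$$f_\alpha(x)=\frac{x^\alpha-\alpha x+\alpha-1}{\alpha(\alpha-1)},\qquad f_1(x)=x\ln x-x+1,\qquad f_0(x)=x-1-\ln x .$$

The orders $\alpha=2,1,\frac12,0$ give $\chi^2$, Kullback–Leibler (KL), Hellinger and reverse KL. We fix a radius $r>0$. For $0<\alpha<1$ we require $r<1/(\alpha(1-\alpha))$, since otherwise the ball contains every density. We call such radii *nontrivial*. Implied constants may depend on $\alpha$ and $r$.

Let $\varphi(u)$ be the value of $\rho(E)$ when $P(E)=u$. For $0<u<1$, averaging over $E$ and its complement gives

$$\varphi(u)=\min\{q\in[0,1]:\Delta(u,q)\le r\},\qquad \Delta(u,q)=uf\!\left(\frac qu\right)+(1-u)f\!\left(\frac{1-q}{1-u}\right).$$

The function $\varphi$ is nondecreasing, and it is lower semicontinuous on $(0,1)$ because $\Delta$ is. Define

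$$\psi(q)=P\{t:\varphi(t)\le q\},\qquad s^*_t=\min\{H,1/\varphi(t)\}.$$

Then $P(s^*\ge p)=\psi(1/p)$ for $1\le p\le H$. The profile $s^*$ is the analogue of the equal-revenue distribution.

**Lemma 3.1.** *For any divergence ball with $\varphi(u_1)>0$ for some $u_1<1$,*

$$\rho(s^*)-1/\varphi(u_1)\ \le\ \kappa(\mathcal G,H)\ \le\ \rho(s^*).$$

*Proof.* Let $s$ be finite-valued. Only its law matters, so we may take it to be nonincreasing. Then $s_t\varphi(t)\le R(s)$. As $R(s)\ge1$, this gives $s\le R(s)s^*$ and the upper bound.

For the lower bound, let $s$ equal $s^*$ on $[0,u_1]$ and $1$ elsewhere. For $p>1$, the event $\{s\ge p\}$ is empty or is an interval $[0,u]$ with $\varphi(u)\le1/p$. Hence $R(s)=1$. Also $s\ge s^*-1/\varphi(u_1)$. ∎

It remains to evaluate $\rho(s^*)$. Nature may use a different prior against each price, but must use a single prior against the whole profile $s^*$. The next three lemmas measure the effect of that restriction. All limits are as $H\to\infty$ or $q\to0$.

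**Lemma 3.2.** *For $\alpha>1$, $\rho(s^*)\sim\frac{\alpha}{\alpha-1}\ln H$. For $\alpha=1$, $\rho(s^*)\sim\frac12\ln^2H$. For $0<\alpha<1$, $\rho(s^*)=\Theta(H^{(1-\alpha)/(2-\alpha)})$.*

*Proof.* **Step 1: A normal form.** Define $a>1$ by

$$a^{\alpha-1}=1+\alpha(\alpha-1)r\quad(\alpha\ne1),\qquad a=e^r\quad(\alpha=1).\tag{3}$$

Put $b=a-1$, $\mu=aP$ and $x=\xi/a$. Substitution shows that the ball consists of the measures $x\,d\mu$ with $x\ge0$ and

$$\int x\,d\mu=1,\qquad\int m(x)\,d\mu\ge1,\tag{4}$$

where $m(x)=(x^\alpha-\alpha x)/(1-\alpha)$, or $m(x)=x(1-\ln x)$ if $\alpha=1$. The function $m$ is strictly concave, has $m(0)=0$, and attains its maximum at $m(1)=1$.

If $x$ vanishes on $E$, then (4) forces $\mu(E^c)\ge1$. Conversely, the indicator of any set of $\mu$-measure one satisfies (4). Thus

$$\varphi(u)=0\iff u\le b/a .\tag{5}$$

**Step 2: The tail of $s^*$.** Put $\delta(q)=a\psi(q)-b\ge0$ and $D(q)=b\,m(q/b)$. We show that $\delta(q)\sim D(q)$.

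For small $q$, the set $[0,\psi(q)]$ has $\mu$-measure $b+\delta(q)$, and some prior in the ball gives it probability at most $q$. Apply Jensen's inequality on this set and $m\le1$ on its complement. By (4),

$$1\le(b+\delta(q))\,m(q/b)+1-\delta(q).$$

Hence $\delta(q)\le D(q)/(1-m(q/b))$.

Conversely, fix $\eta\in(0,1)$ and let $\delta_0=(1-\eta)D(q)$. Take $x=q/(b+\delta_0)$ on a set of $\mu$-measure $b+\delta_0$, and $x=(1-q)/(1-\delta_0)$ elsewhere. Concavity of $m$ and $m(0)=0$ give

$$(b+\delta_0)\,m\big(q/(b+\delta_0)\big)\ge D(q)\ge q.$$

The second value of $x$ is thus $1+O(D(q))$. Since $m'(1)=0$, for small $q$ we obtain

$$\int m(x)\,d\mu\ \ge\ D(q)+1-\delta_0-O(D(q)^2)\ \ge\ 1 .$$

Hence $\delta(q)\ge\delta_0$, which proves $\delta\sim D$.

Set $I(p)=\int_1^p\delta(1/\zeta)\,d\zeta$. The formula for $m$ now gives the following asymptotics as $q\to0$ and $p\to\infty$.

| | $\alpha>1$ | $\alpha=1$ | $0<\alpha<1$ |
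|---|---|---|---|
| $D(q)$ | $\sim\frac{\alpha}{\alpha-1}q$ | $\sim q\ln(1/q)$ | $\Theta(q^\alpha)$ |
| $I(p)$ | $\sim\frac{\alpha}{\alpha-1}\ln p$ | $\sim\frac12\ln^2p$ | $\Theta(p^{1-\alpha})$ |

**Step 3: Upper bounds.** Take a large $p\le H$, and let $E=\{s^*\ge p\}$. Choose a prior in the ball that gives $E$ probability at most $1/p$ and has constant density on $E^c$. On $E^c$ we then have $x\le1/(1-\delta(1/p))$. Also $\mu(E^c\cap\{s^*\ge\zeta\})\le\delta(1/\zeta)$ for $1\le\zeta\le p$. Integrating tail probabilities gives

$$\rho(s^*)\le\frac Hp+1+\frac{I(p)}{1-\delta(1/p)} .$$

The upper bounds follow with $p=H$ if $\alpha\ge1$, and with $p=H^{1/(2-\alpha)}$ if $\alpha<1$.

**Step 4: Lower bounds.** Let $G=x\,d\mu$ be in the ball, and put $\bar s=\mathbb E_G[s^*]$. We may assume $\bar s\le bH$, since the claimed bounds are $o(H)$.

The set $T_0=[0,b/a]$ has $\mu$-measure $b$, and $s^*=H$ on it. Therefore $G(T_0)\le\bar s/H$, and Jensen's inequality gives $\int_{T_0}m(x)\,d\mu\le D(\bar s/H)$. Since $\mu(T_0^c)=1$, condition (4) yields

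$$\int_{T_0^c}(1-m(x))\,d\mu\le D(\bar s/H).$$

The integrand is nonnegative. So for $\eta\in(0,1)$, the part of $T_0^c$ where $x<1-\eta$ has $\mu$-measure at most $C_\eta D(\bar s/H)$, with $C_\eta=1/(1-m(1-\eta))$. It follows that

$$G(s^*\ge\zeta)\ge(1-\eta)\big[\delta(1/\zeta)-C_\eta D(\bar s/H)\big]\qquad(1\le\zeta\le H).$$

Integrating over $[1,p]$, for any $p\in[1,H]$, gives

$$\bar s\ge(1-\eta)\big[I(p)-C_\eta\,p\,D(\bar s/H)\big].\tag{6}$$

Let $\alpha\ge1$. We need only consider priors with $\bar s\le\ln^2H$. For $p=H/\ln^3H$, we have $pD(\bar s/H)=O(1)$ uniformly over these priors, and $I(p)\sim I(H)$. Since $\eta$ is arbitrary, (6) gives the claimed bound.

Let $\alpha<1$, and take $p=H^{1/(2-\alpha)}$ and $\eta=\frac12$. If $\bar s\le\varepsilon p^{1-\alpha}$, then $\bar s/H\le\varepsilon/p$. Dividing (6) by $p^{1-\alpha}$ gives $\varepsilon\ge C_1-C_2\varepsilon^\alpha$, with positive constants independent of $\varepsilon$, $G$ and large $H$. This fails for a sufficiently small fixed $\varepsilon$. Hence $\bar s>\varepsilon H^{(1-\alpha)/(2-\alpha)}$ for every $G$. ∎

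**Lemma 3.3.** *For $\alpha=0$, $\rho(s^*)=\Theta\big((H/\ln H)^{1/e}\big)$.*

*Proof.* The constraint is $\mathbb E[-\ln\xi]\le r$. For $q=e^{-\ell}$ with $\ell$ large, $u=\psi(q)$ is the root in $(q,1)$ of

$$r=\Delta(u,q)=u(\ell+\ln u)+(1-u)\ln\frac{1-u}{1-q}.$$

The last term lies in $[-u,0]$. It follows in turn that $u\to0$, that $u\ell\to r$, and that $u=r/(\ell-\ln\ell+O(1))$. Thus

$$\psi(e^{-\ell})=r\left(\frac1\ell+\frac{\ln\ell}{\ell^2}+O(\ell^{-2})\right).\tag{7}$$

Put $\Lambda=\ln H$. For a constant $A$, define $\lambda$ by

$$\ln\lambda=\ell_0:=\Lambda/e+(1-1/e)\ln\Lambda+A ,$$

so that $\lambda/\Lambda=e^A(H/\ln H)^{1/e}$. Let

$$K=\mathbb E\big[(\ln(s^*/\lambda))^+\big]=\int_{\ell_0}^{\Lambda}\psi(e^{-\ell})\,d\ell .$$

By (7),

$$\frac Kr=\ln\frac{\Lambda}{\ell_0}+\frac{\ln\ell_0}{\ell_0}-\frac{\ln\Lambda}{\Lambda}+O(1/\Lambda)=1-\frac{eA+O(1)}{\Lambda}.$$

The terms of order $(\ln\Lambda)/\Lambda$ cancel, since their coefficients are $1-e$, $e$ and $-1$. The final $O(1)$ has a bound independent of $A$ once $H$ is sufficiently large in terms of $A$.

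For the upper bound, fix $A$ so large that eventually $K\le r$. Let $\xi_0=\min\{1,\lambda/s^*\}$. Then $\mathbb E[-\ln\xi_0]=K$, and $e^{-r}\le\mathbb E\xi_0\le1$ by Jensen's inequality. The density $\xi_0/\mathbb E\xi_0$ is at least $\xi_0$, so it lies in the ball. Using (7) again,

$$\rho(s^*)\le e^r\,\mathbb E\min\{s^*,\lambda\}=e^r\Big(1+\int_1^\lambda\psi(1/\zeta)\,d\zeta\Big)=O(\lambda/\ln\lambda)=O(\lambda/\Lambda).$$

For the lower bound, fix $A$ so negative that eventually $K\ge r+1/\Lambda$. For every $\xi$ in the ball, Jensen's inequality gives

$$\mathbb E[\xi s^*]+\lambda\ \ge\ \mathbb E[\xi\max\{s^*,\lambda\}]\ \ge\ \lambda e^{K-r}\ \ge\ \lambda+\lambda/\Lambda .\qquad∎$$

**Lemma 3.4.** *For $\alpha<0$, $\rho(s^*)=\Theta\big((\ln H)^{1+1/|\alpha|}\big)$.*

*Proof.* Put $\gamma=-\alpha$, $\tau=\gamma/(1+\gamma)$ and $r'=\gamma(1+\gamma)r$. The constraint is $\mathbb E\xi^{-\gamma}\le1+r'$, and $\Delta(u,q)\le r$ reads

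$$u^{1+\gamma}q^{-\gamma}+(1-u)^{1+\gamma}(1-q)^{-\gamma}\le1+r' .$$

This requires $u^{1+\gamma}\le(1+r')q^\gamma$. For small $q$, it holds when $u^{1+\gamma}=r'q^\gamma/2$. Hence $\psi(q)=\Theta(q^\tau)$, and

$$J:=\mathbb E[(s^*)^\tau]=1+\int_1^H\tau\zeta^{\tau-1}\psi(1/\zeta)\,d\zeta=\Theta(\ln H).$$

Hölder's inequality gives $J\le(\mathbb E[\xi s^*])^\tau(\mathbb E\xi^{-\gamma})^{1-\tau}$. Thus $\rho(s^*)\ge(1+r')^{-1/\gamma}J^{1/\tau}$.

Conversely, let $\lambda=(J/r')^{1/\tau}$ and $\xi_0=\min\{1,(\lambda/s^*)^{1-\tau}\}$. Then $\mathbb E\xi_0^{-\gamma}\le1+\lambda^{-\tau}J=1+r'$. Jensen's inequality gives $(1+r')^{-1/\gamma}\le\mathbb E\xi_0\le1$, and $\xi_0/\mathbb E\xi_0$ lies in the ball. Finally, $\mathbb E[\xi_0s^*]\le\lambda^{1-\tau}J=r'\lambda$. Therefore $\rho(s^*)=\Theta(J^{1/\tau})$, and $1/\tau=1+1/|\alpha|$. ∎

**Theorem 3.5.** *For the power divergence ball of fixed order $\alpha$ and fixed nontrivial radius, as $H\to\infty$,*

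$$\kappa(\mathcal G,H)=\begin{cases}\Theta\big((\ln H)^{1+1/|\alpha|}\big),&\alpha<0,\\[2pt] \Theta\big((H/\ln H)^{1/e}\big),&\alpha=0,\\[2pt] \Theta\big(H^{(1-\alpha)/(2-\alpha)}\big),&0<\alpha<1,\\[2pt] \big(\tfrac12+o(1)\big)\ln^2H,&\alpha=1,\\[2pt] \big(\tfrac{\alpha}{\alpha-1}+o(1)\big)\ln H,&\alpha>1.\end{cases}$$

*For the total variation ball, with $f(x)=|x-1|/2$ and fixed $r\in(0,1)$, we have $\kappa=\ln H+O(1)$.*

*Proof.* The hypothesis of Lemma 3.1 holds by (5) when $\alpha>0$, and because $f_\alpha(0)=\infty$ when $\alpha\le0$. Lemmas 3.2–3.4 then give the five rates.

For total variation, $\varphi(u)=(u-r)^+$ for $u<1$. Every prior in the ball has $G(s^*\ge p)\ge1/p$ for $1/(1-r)<p\le H$, which gives the lower bound. For the upper bound, remove the mass on $[0,r]$ and spread it over $[(1+r)/2,1]$. The resulting expectation of $s^*$ is at most $1+\ln H+2r/(1-r)$. ∎

The exponent of $H$ does not depend on the radius. It is discontinuous from both sides at $\alpha=0$: the left limit is $0$, the value is $1/e$, and the right limit is $1/2$.

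### 3.2 Types without a Common Ranking

Once the ranking is dropped, affine contracts can fail even when all types have the same surplus. The extent of the failure depends on how few events of negligible lower probability can cover the type space.

**Definition 3.6.** For $k\ge1$, let

$$\beta_k=\inf\Big\{\max_{j\le k}\rho(E_j):\ E_1,\dots,E_k\text{ are measurable and cover }T\Big\}.$$

Let $N=N(\mathcal G)$ be the least $k$ with $\beta_k=0$, and set $N=\infty$ if there is none.

Since $\beta_1=1$, we have $N\ge2$. For finite $T$ and compact $\mathcal G$, $N$ is the least number of priors whose supports have empty intersection. It is thus a version of the Nakamura (1979) number from voting theory.

**Theorem 3.7.** *Fix a nonempty $\mathcal G$, $H\ge1$ and $L>1$. Let $\Gamma(L)$ be the supremum of the loss of $\mathcal W_{\rm aff}$ over all instances with expected outputs at most $L$. Outputs may be random. For every $k<N$,*

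$$\Gamma(L)\le\frac{2kH}{\beta_k}\big((2L)^{1/k}-1\big).$$

*If $N<\infty$, then $\Gamma(L)\ge L^{1/(N-1)}$, even on deterministic instances with linear production and $s\equiv1$. Consequently, as $L\to\infty$ with $\mathcal G$ and $H$ fixed,*

$$\Gamma(L)=\Theta\big(L^{1/(N-1)}\big)\ \text{ if }N<\infty,\qquad \Gamma(L)=L^{o(1)}\ \text{ if }N=\infty.$$

*Proof.* Let $U_t(v)$ and $y_t(v)$ be type $t$'s payoff and expected output under share $v$. Then $U_t(0)=s_t\ge1$ and $U_t(1)=0$. The agent can keep his action when the share changes, so

$$U_t(v)-U_t(v')\le(v'-v)\,y_t(v)\qquad(v<v').$$

Put $Q=(2L)^{1/k}$ and $\nu_j=Q^{j-1}/(2L)$, so that $\nu_{k+1}=1$. Then $U_t(\nu_1)\ge1-L\nu_1=\frac12$, and

$$\tfrac12\le\sum_{j=1}^k(\nu_{j+1}-\nu_j)\,y_t(\nu_j)=(Q-1)\sum_{j=1}^k\pi_t(\nu_j).$$

The $k$ events $\{t:\pi_t(\nu_j)\ge1/(2k(Q-1))\}$ therefore cover $T$. One of them has lower probability at least $\beta_k$. Hence $z(\mathcal W_{\rm aff})\ge\beta_k/(2k(Q-1))$, while $z(\mathcal W_0)\le H$.

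For the lower bound, fix $\varepsilon>0$ and partition $T$ into $E_1,\dots,E_N$ with $\rho(E_j)\le\varepsilon$. Choose $Y_1\in(1,L)$, and now put $Q=(L/Y_1)^{1/(N-1)}$ and $Y_j=Y_1Q^{j-1}$. Give the types in $E_j$ the linear production function with capacity $Y_j$ and maximal cost $Y_j-1$. They have surplus $1$ and margin $1/Y_j$. By Claim 1 of Lemma 2.3, debt earns $1$.

A share $v>1/Y_1$ earns nothing. For any other share, let $j$ be the largest index with $v\le1/Y_j$. By (2), the payoff is at most $1$ on $E_j$, at most $1/Q$ on earlier cells, and zero on later cells. Thus $z(\mathcal W_{\rm aff})\le1/Q+\varepsilon$. Let $\varepsilon\downarrow0$ and $Y_1\downarrow1$. ∎

For a divergence ball, $\beta_k=\varphi(1/k)$: some member of any cover has measure at least $1/k$, and an equal partition attains this value. By (5), a KL ball has $N=\lceil1/(1-e^{-r})\rceil$. Every positive KL radius therefore makes the loss polynomial in $L$, with an exponent that is a step function of the radius.

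### 3.3 Generalizations

**Random Output.** Behavior under affine contracts depends only on expected outputs, and (1) holds for any technology. Theorem 2.2(a) therefore remains true when $g_t(c)$ is an expected output. The guarantee for debt does use deterministic output.

**Linear Production.** The polynomial lower bounds of Theorem 3.5 persist, up to a logarithm, for ordered linear technologies. Give every type capacity $Y=2H$ and cost $y(1-s_t/Y)$. Affine contracts earn $R(s)$ by (2). With $C=1+\ln H$, consider

$$w(y)=y-\int_0^{y/Y}\max\{1,e^{Cx-1}\}\,dx\ \ge0 .$$

This is the standard randomized price for values in $[1,H]$ (Eren and Maglaras, 2010), written as an output schedule. The agent's problem is concave and is solved by $y/Y=(1+\ln s_t)/C$, which leaves $s_t/C$ to the principal. The worst-case loss on these instances is thus at least $\kappa/(1+\ln H)$.

## 4 The Landscape of Simple Contract Performance

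### 4.1 Comparison across Ambiguity Sets

The table collects the results. The middle column is the worst-case loss of affine contracts on ordered instances. The last column determines the exponent $1/(N-1)$ when the ranking is dropped. The constant $a$ is defined in (3).

| Ambiguity set | $\kappa(\mathcal G,H)$ | $N(\mathcal G)$ |
|---|---|---|
| Uniform prior alone | $1+\ln H$ | $\infty$ |
| Total variation | $\ln H+O(1)$ | $\lceil1/r\rceil$ |
| $\chi^2$ | $\sim2\ln H$ | $\lceil1+1/(2r)\rceil$ |
| KL | $\sim\frac12\ln^2H$ | $\lceil1/(1-e^{-r})\rceil$ |
| Hellinger | $\Theta(H^{1/3})$ | $\lceil a/(a-1)\rceil$ |
| Reverse KL | $\Theta((H/\ln H)^{1/e})$ | $\infty$ |
| Known mean (Proposition 2.4, $H>1$) | $2\sqrt H-1$ | $2$ |
| All priors on two or more types | $1$ | $2$ |

In the known-mean row, $N=2$ because the point mass at the mean and the distribution on $\{1,H\}$ have disjoint supports.

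The two columns rank ambiguity sets differently. Reverse KL is among the worst for differences in surplus, but has exponent zero for differences in scale. The worst-case model is the best on the first measure and has the largest exponent on the second.

### 4.2 Reinterpretations of Some Previous Results

**The Bottleneck Condition Is Necessary.** Take a convex instance with finitely many types and a worst-case principal. Claim 1 of Lemma 2.3, together with (1) and (2), gives

$$z(\mathcal W_0)=\min_t v_tY_t,\qquad z(\mathcal W_{\rm aff})=\big(\min_tv_t\big)\big(\min_tY_t\big).$$

These values agree exactly when one type attains both minima on the right. For deterministic output, Zhang's sufficient condition therefore cannot be weakened.

**The Surplus Benchmark.** Zhang's certificate compares a family with a benchmark evaluated as the maximal social surplus, here $\rho(s)$. Claim 2 shows that a gap of nearly $\kappa$ reported by this comparison can be real.

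The same gap can also be entirely spurious. Give type $t$ only the null action and an action with output $2H$ and cost $2H-s_t$. Every contract then amounts to a posted price and a nonnegative lump-sum payment to the agent. Hence $z(\mathcal W_0)=z(\mathcal W_{\rm aff})=R(s)$, while the benchmark is still $\rho(s)$.

**Known Means.** Zhang's comparison tables list a zero gap for a known mean, citing Dütting et al. (2019). That theorem concerns known means of *output* distributions. Proposition 2.4 shows that it does not transfer to a known mean of the *type* distribution, which can produce the largest value of $\kappa$ among all ambiguity sets.

## 5 Conclusion

On ordered convex instances, the best guarantee for affine contracts under any ambiguity set is exactly $1/\kappa(\mathcal G,H)$. Without the ranking, their loss grows in the output bound with exponent $1/(N(\mathcal G)-1)$. When output is deterministic, debt removes this second source of loss. For divergence balls, no bounded number of further pieces reduces the remaining worst-case loss.

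### 5.1 Connections between Literatures

In robust optimization, a divergence is often selected for statistical or computational convenience. In contracting, that choice also decides whether simple contracts lose a logarithmic or a polynomial factor in the worst case. Lemmas 3.2–3.4 trace the difference to how the divergence charges nature for pushing a probability toward zero.

### 5.2 Future Research

Three questions remain open here. First, our rates hold at a fixed radius, and it would be useful to describe the transition to the Bayesian rate as the radius shrinks with $H$. Second, we do not know which simple family should replace debt when output is random and types are not ranked. Third, our principal commits to a single deterministic contract, and the counterpart of Theorem 3.7 for lotteries over a bounded number of contracts remains to be found.
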